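# One Layer of Softmax Attention Cannot Adapt to Lipschitzness In Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Collins et al. (2024) showed that pretraining tunes the window of a softmax attention head to the Lipschitzness and noise level of its regression tasks. Their head is linear in the labels, because labels are kept out of the keys. We determine how much a general attention layer can improve on it under Gaussian noise. We allow any number of heads, arbitrary label-dependent scores and values, and a linear readout.

On their ReLU tasks in dimension $d$ with $n$ examples, the best loss of any layer with polynomially bounded values is $\tilde\Theta(n^{-3/(d+2)})$, which their single head attains. On Lipschitz tasks, wherever such a layer achieves a polynomial rate, one head with a fixed window matches it up to a constant. If Lipschitzness varies by a factor $\kappa$ and the values have size $V$, the optimal price of adaptation is $\tilde\Theta\big((1+\kappa/\log V)^{4(d-1)/(d+1)^2}\big)$. Thus adaptation requires exponentially large values. In contrast, $O(\log n)$ heads adapt to an unknown noise level at constant price.

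## 1 Introduction

In in-context learning (ICL), a pretrained model predicts the label of a query from examples in its prompt. Collins et al. (2024) explained this ability for one softmax head. The head averages the labels in an *attention window* around the query. Pretraining sets the width of the window according to the Lipschitzness and noise level of the tasks, and sets its directions according to a subspace that they share. They concluded that pretraining at the right Lipschitzness is necessary for generalization.

Their analysis uses one head and sets the label entries of the key and query matrices to zero, so the window cannot respond to the labels. A general layer has no such restriction. It can embed examples nonlinearly, attend to them according to their labels, and combine heads of many widths. Its normalization is also a nonlinear function of the whole prompt. It might therefore measure the smoothness of a task and choose a window accordingly.

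> *How much of what pretraining teaches one head can a **general attention layer** infer from the context?*

We answer this for Gaussian label noise. The two quantities that determine the window behave differently.

> **Main Claim:** One attention layer can infer the *noise level* in context. Unless its values are exponentially large, it cannot adapt to the *Lipschitzness* of a task or to the *direction* in which the task varies.

**Outline.** The argument has two parts.

**(1) Every layer reduces to a linear smoother – Section 3.** We associate with each layer one estimator that is linear in the labels, and bound its loss by that of the layer (Theorem 3.1). The key step bounds the layer's expected output at complex label means, uniformly over all attention scores (Lemma A.1). It follows that the restricted head of Collins et al. is optimal on their ReLU tasks, up to logarithms, among all layers of polynomial size (Theorem 3.2).

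**(2) Every layer has a window – Section 4.** A layer of polynomial size obeys the bias–variance tradeoff of one fixed window, simultaneously across Lipschitz constants and even on single-index tasks (Theorem 4.1). We then find the price of adaptation at every size (Theorem 4.2).

**Tightness of results.** The lower bounds in Theorems 3.2, 4.1 and 4.2 have matching upper bounds. The obstruction disappears if the unknown quantity is the noise level (Theorem 4.3), or if a few ReLU units follow the attention (Proposition 4.4).

**Notations.** We write $\mathcal U^d$ for the uniform distribution on $\mathbb S^{d-1}$, where $d\ge2$, and set $m=d-1$. Unless stated otherwise, constants $c,C$ and asymptotic notation depend only on $d$, and $n\ge n_0(d)$. A tilde hides powers of $\log n$, but never of $\log V$.

### 1.1 Additional Related Work

Transformers attain minimax or nearly minimax nonparametric rates in context (Kim et al., 2024; Shen et al., 2025; Ching et al., 2026). With further layers or an MLP after attention, they can also select algorithms (Bai et al., 2023) and learn features (Nishikawa et al., 2025). The closest work is Anato et al. (2026), who implement Lepski's bandwidth selection with ten blocks. Their lower bound for restricted rules assumes that the rule is affine in the labels, up to output clipping. Our reduction extends such bounds to layers that are nonlinear in the labels.

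Barnfield et al. (2026) prove that one softmax layer fails on a Gaussian latent factor model. They fix the weights and take the context length to infinity, where softmax attention on jointly Gaussian tokens becomes linear attention. Our bounds hold at finite $n$, for nonlinear tasks and embeddings, and for weights that depend on $n$. Rajaraman et al. (2026) bound the number of heads needed for Boolean functions by clearing denominators. That argument weakens as heads are added, whereas ours does not count heads. One of our constructions shares their use of partial fractions.

Several ingredients are classical. The linear smoother is a form of the projection of Hájek (1968). Our use of Bernstein's inequality follows the polynomial method (Nisan and Szegedy, 1994), and the angle argument in Lemma A.1 is in the spirit of Barvinok (2016). The bounds for linear smoothers are variants of known ones (Donoho and Johnstone, 1998; Opper and Vivarelli, 1999). The constructions adapt multiscale thresholding and Wiener filtering.

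## 2 Preliminaries

**Regression tasks.** The covariates $X=(x_1,\dots,x_n,x)$ are i.i.d. from $\mathcal U^d$, and $x$ is the query. The labels are $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. The loss of a predictor $T$ is
$$\mathcal L(T;f)=\mathbb E\,(T-f(x))^2 .$$
A *linear smoother* has the form $\sum_i W_i(X)y_i$. The head of Collins et al., with key-query matrix $h^{-2}\mathbf I_d$, is the linear smoother
$$S_h=\sum_{i=1}^n p_iy_i,\qquad p_i=\frac{e^{x_i^\top x/h^2}}{\sum_j e^{x_j^\top x/h^2}} .$$
We call $h$ its window.

**The general attention layer.** We retain only two features of attention: each score and value sees one label, and the weights are nonnegative and normalized.

**Definition 2.1 (Layer).** A *layer* is a predictor
$$T=\sum_{k=1}^H\frac{\sum_{i=0}^n v_{ki}(y_i,X)\,a_{ki}(y_i,X)}{\sum_{i=0}^n a_{ki}(y_i,X)},$$
where $y_0=0$, the functions $v_{ki}$ and $a_{ki}\ge0$ are measurable, and the denominators are positive. It has *size* at most $V\ge1$ if
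$$\sum_{k}|v_{ki}(y,X)|\le V(\sigma+|y|)\quad\text{for all }i,y,X.$$

Standard multi-head attention on tokens $(x_i,y_i)$ is a layer. Its size is bounded by $\max(1,1/\sigma)$ times the sum of the norms of its value matrices, and its key and query matrices are unrestricted. The definition also covers token-wise MLPs before attention, positional encodings, masks and residual connections. Token $0$ represents the query token or an attention sink.

**Task classes.** Let $\mathcal F_L$ be the class of $L$-Lipschitz functions bounded by $L$, and set
$$\mathcal R(T,L)=\sup_{f\in\mathcal F_L}\mathcal L(T;f).$$
Let $\mathcal R_1(T,L)\le\mathcal R(T,L)$ be the supremum over single-index tasks $g(w^\top x)$, where $\|w\|=1$ and $g$ is $L$-Lipschitz and bounded by $L$. Define
$$\Lambda=\frac{nL^2}{\sigma^2},\qquad h_L=\Lambda^{-1/(d+1)},\qquad \mathcal R^*(L)=L^2h_L^2=\frac{\sigma^2}{nh_L^m}.$$
For $\sigma/\sqrt n\le L\le\sigma$, every estimator has $\mathcal R(\cdot,L)\ge c\,\mathcal R^*(L)$. This classical bound is Assouad's lemma applied to disjoint bumps of radius $h_L$ and height $\Theta(Lh_L)$ (Tsybakov, 2009, Chapter 2). The head $S_{h_L}$ attains it.

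**Remark 2.2 (Role of the noise).** Some assumption on the noise law is needed. If $\epsilon_i=\pm\sigma$ and $L<\sigma$, the value $y-\sigma\operatorname{sign}(y)$ removes the noise, and one narrow window serves every $L$.

## 3 One Layer Is No Better Than a Linear Smoother

Given a layer $T$, regress its output on the labels when the prompt is pure noise:
$$T^{\rm lin}=\sum_{i=1}^n W_i(X)y_i,\qquad W_i(X)=\sigma^{-2}\,\mathbb E_{f=0}[\,T\epsilon_i\mid X\,].$$
This smoother does not depend on the task. It nevertheless competes with $T$ on all tasks.

**Theorem 3.1 (Linearization).** *Let $T$ be a layer of size at most $V$, let $f$ be bounded, and let $\beta\ge1+\|f\|_\infty/\sigma$. Then*
$$\mathcal L(T^{\rm lin};f)\le C\beta^5\log^9(nV\beta)\int_{-1}^1t^2\,\mathcal L(T;tf)\,dt+\frac{\sigma^2}{n^2}.$$
*This holds for every covariate distribution and every $n\ge3$, with an absolute constant $C$.*

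To see the idea, consider the expected output on the task $tf$ as a function of $t$. An adaptive estimator ignores a weak signal and tracks a stronger one, so this function must bend sharply. General estimators can bend at amplitude $\sigma/\sqrt n$. For a layer, positivity of the denominator keeps the expected output analytic and polynomially bounded up to complex amplitudes of order $\sigma/\sqrt{\log n}$. It is therefore close to a polynomial of degree $O(\log(nV))$, and a polynomial of low degree that tracks the signal has nearly the right slope at zero.

Lower bounds for linear smoothers thus transfer to any bounded class closed under $f\mapsto tf$, $|t|\le1$. For example, Anato et al. (2026, Proposition 3.5) show that affine rules lose a power of $n$ on bounded Besov balls with $1\le p<2$. By Theorem 3.1, so does every layer of polynomial size.

We now turn to the pretraining distribution $D(\mathcal F_L^+)$ of Collins et al.:
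$$f(x)=l_1(w^\top x)_++l_2(-w^\top x)_++b,\qquad w\sim\mathcal U^d,\quad (l_1,l_2,b)\sim{\rm Unif}([-L,L]^3).$$

**Theorem 3.2 (Optimal pretraining loss).** *Let $\Lambda\ge1$ and $\beta=1+2L/\sigma$. Every layer of size at most $V$ satisfies*
$$\mathbb E_{f\sim D(\mathcal F_L^+)}\,\mathcal L(T;f)\ge\frac{c\,L^2\Lambda^{-3/(d+2)}}{\beta^5\log^9(nV\beta)} .$$
*If $n\ge(L/\sigma)^d$, the head $S_h$ with $h=\Lambda^{-1/(d+2)}$ has expected loss $O(L^2\Lambda^{-3/(d+2)})$.*

For fixed $L,\sigma$ and $V\le\exp(n^{o(1)})$, the optimal loss is therefore $n^{-3/(d+2)+o(1)}$. Extra heads, labels in the keys and nonlinear embeddings do not improve the exponent. The limit comes from the architecture, since least squares over this finite-dimensional class has loss $\tilde O(1/n)$.

The upper bound is a routine kernel computation. By linearity it also bounds the loss of the pretrained head on $D(\mathcal F^+_{L'})$, $L'>L$, by $O(L'^2\Lambda^{-3/(d+2)})$. The exponent $2/(d+2)$ stated for that case in Theorem 3.5 of Collins et al. is therefore too small. We use none of their estimates, and the next section confirms their qualitative conclusion.

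## 4 One Layer Adapts to Noise but Not to Lipschitzness

On Lipschitz tasks the logarithmic factors can be removed, and the competing smoother can be taken to be $S_h$.

**Theorem 4.1 (Every layer has a window).** *Fix $A,\delta>0$ and let $n\ge n_0(d,A,\delta)$. For every layer $T$ of size at most $n^A$ there is an $h\in(0,1]$ such that*
$$\mathcal R_1(T,L)\ \ge\ c\Big(L^2h^2+\frac{\sigma^2}{nh^{d-1}}\Big)\ \ge\ c'\,\mathcal R(S_h,L)$$
*for all $L\ge\sigma/\sqrt n$ with $\mathcal R_1(T,L)\le\sigma^2n^{-\delta}$. The constants depend only on $d,A,\delta$.*

The same $h$ works for all these $L$. This has two consequences, however the layer was pretrained.

**The scale is not inferred in context.** Fix $L,L',\sigma$ and let $n$ grow. If a layer has risk $O(\mathcal R^*(L))$ at $L$, its window is $\Theta(h_L)$. Its risk at $L'$ is then $\Omega\big((1+L'^2/L^2)\mathcal R^*(L)\big)$.

**The direction is not inferred in context.** The lower bound concerns single-index tasks, whose minimax rate is the one-dimensional rate $n^{-2/3}$. A layer has risk $\Omega(n^{-2/(d+1)})$ on them, as it does on all of $\mathcal F_L$.

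We next determine how large a layer must be to escape its window.

**Theorem 4.2 (Price of adaptation).** *Let $\sigma/\sqrt n\le L_1\le L_2\le\sigma$, $\kappa=L_2/L_1$ and $V\ge3$. With the infimum over layers of size at most $V$,*
$$\inf_T\ \sup_{L\in[L_1,L_2]}\frac{\mathcal R(T,L)}{\mathcal R^*(L)}=\tilde\Theta\left(\Big(1+\frac{\kappa}{\log V}\Big)^{\gamma}\right),\qquad \gamma=\frac{4(d-1)}{(d+1)^2}.$$

A polylogarithmic price is thus possible exactly when $\log V=\tilde\Omega(\kappa)$. For $d=3$ and $\kappa=\sqrt n$, every layer of polynomial size pays $\tilde\Omega(n^{1/4})$.

**The noise level can be inferred.** The optimal window depends on $L$ and $\sigma$ only through $L/\sigma$. Yet the same range of ratios is easy when $\sigma$ is the quantity that varies.

**Theorem 4.3.** *For each $L>0$ there is one layer, with $O(\log n)$ heads and size $O(n)$, such that $\mathcal R(T,L)=O(\mathcal R^*(L))$ for all $\sigma\in[L,\sqrt nL]$.*

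The construction places $\frac1n\sum_iy_i^2$ in the softmax denominator. This average has nonnegative terms and measures the noise. Measuring a weak signal instead requires cancellation between terms.

**Necessity of the linear readout.** Definition 2.1 allows any token-wise MLP before attention. A small MLP after attention changes the answer, as one would expect from classical thresholding.

**Proposition 4.4.** *There is a model with $O(\log n)$ heads, followed by one hidden layer of $O(\log n)$ ReLU units, whose risk is $\tilde O(\mathcal R^*(L))$ for all $L\in[\sigma/\sqrt n,\sigma]$.*

## 5 Conclusion

Under Gaussian noise, the simple head of Collins et al. is essentially as good as any attention layer of polynomial size on their ReLU tasks and on Lipschitz tasks. Its reliance on pretraining for the Lipschitzness is shared by all such layers. Its reliance on pretraining for the noise level is not.

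**Limitations and Future Work.** **1.** Our constructions use scores and values that are nonlinear functions of $(x_i,y_i,x)$. They show tightness within Definition 2.1, and bilinear heads on raw tokens may be weaker. **2.** The size hypothesis is necessary when the number of heads is unrestricted. We do not know whether it can be dropped for a bounded number of heads. **3.** Theorem 3.1 weakens as $\sigma\to0$ and does not cover noiseless prompts.

## A Linearizing a Layer

Except in Appendix D.2, we rescale the labels so that $\sigma=1$.

### A.1 Complex Label Means

Fix $X$, let $\varphi$ be the standard normal density, and define
$$F_X(z)=\int_{\mathbb R^n} T(y,X)\prod_{i=1}^n\varphi(y_i-z_i)\,dy,\qquad z\in\mathbb C^n.$$
Since $|T|\le V\sum_{i=0}^n(1+|y_i|)$, this function is entire. Put $\eta_n=1/(2\sqrt{\log n})$.

**Lemma A.1.** *If $n\ge3$ and $\|\operatorname{Im}z\|_\infty\le\eta_n$, then*
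$$|F_X(z)|\le11(n+1)V\,(2+\|\operatorname{Re}z\|_\infty).$$

*Proof.* Write $z=\mu+\mathrm i\eta$ and $y=\mu+\epsilon$. Then
$$F_X(z)=\mathbb E\Big[T\prod_j\omega_j\Big],\qquad \omega_j=e^{\mathrm i\eta_j\epsilon_j+\eta_j^2/2},\qquad\omega_0=1.$$
We have $\mathbb E\,\omega_j=1$ and $|\omega_j|\le e^{1/8}$. We claim that every random variable $U\in[0,1]$ satisfies
$$|\mathbb E[\omega_jU]|\le1+2e^{1/8}/n.\tag{1}$$

This is clear for $j=0$. Otherwise let $G=\{|\eta_j\epsilon_j|\le\pi/4\}$, so that $\mathbb P(G^c)\le e^{-\pi^2\log n/8}\le1/n$. The numbers
$$\alpha=\mathbb E[\omega_jU1_G],\qquad\alpha'=\mathbb E[\omega_j(1-U)1_G]$$
both lie in the convex cone $|\arg|\le\pi/4$. Hence $\operatorname{Re}(\alpha\overline{\alpha'})\ge0$, and
$$|\alpha|\le|\alpha+\alpha'|=|1-\mathbb E[\omega_j1_{G^c}]|\le1+e^{1/8}/n.$$
Adding the contribution of $G^c$ proves (1).

Apply $1/Z=\int_0^\infty e^{-\lambda Z}d\lambda$ to each denominator. By Fubini's theorem and independence,
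$$F_X(z)=\sum_{k,i}\int_0^\infty\mathbb E\big[\omega_iv_{ki}a_{ki}e^{-\lambda a_{ki}}\big]\prod_{j\ne i}\mathbb E\big[\omega_je^{-\lambda a_{kj}}\big]\,d\lambda .$$
Because $a_{kj}\ge0$, inequality (1) applies to each of the $n$ factors in the product. The product therefore has modulus at most $\exp(2e^{1/8})$. Also $\int_0^\infty ae^{-\lambda a}d\lambda\le1$ for $a\ge0$. Thus
$$|F_X(z)|\le e^{1/8}\exp(2e^{1/8})\sum_{i}\mathbb E\sum_k|v_{ki}|\le11(n+1)V(2+\|\mu\|_\infty).\qquad\square$$

Fix a task $f$ and $\beta\ge1+\|f\|_\infty$. With $\mathbf f=(f(x_i))_{i\le n}$, define
$$\Phi(t)=F_X(t\mathbf f)-tf(x),\qquad\Psi(t)=\nabla F_X(t\mathbf f).$$
We regard these as elements of $L^2$ over $X$, with norm $\|\cdot\|$.

**Lemma A.2.** *On the disc $|t|\le\rho:=\eta_n/(2\beta)$, the functions $\Phi$ and $\Psi$ are analytic with norms at most $B:=Cn^2V$. Moreover,*
$$\|\Phi(t)\|^2+\|\Psi(t)\|^2\le\mathcal L(T;tf)\quad\text{for real }t,\tag{2}$$
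$$\mathcal L(T^{\rm lin};f)=\|\Phi'(0)\|^2+\|\Psi(0)\|^2.\tag{3}$$

*Proof.* On the disc, $\|t\mathbf f\|_\infty\le\eta_n/2$. Lemma A.1 gives $|F_X|\le CnV$, and Cauchy's estimate in coordinate $i$ gives $|\partial_iF_X|\le CnV/\eta_n$. These bounds are uniform in $X$, which proves the first claim.

For real $t$ and given $X$, the bias of $T$ is $\Phi(t)$, and $\Psi_i(t)=\mathbb E[T\epsilon_i\mid X]$. By Bessel's inequality, the conditional variance is at least $\sum_i\Psi_i(t)^2$. This proves (2).

Finally, $\Psi(0)=W$ and $\Phi'(0)=\sum_iW_if(x_i)-f(x)$, which gives (3). $\square$

### A.2 Polynomial Inequalities

Let $P$ have degree at most $D$, and let $\|P\|_a=\max_{[-a,a]}\|P\|$. We use the classical inequalities of Bernstein, Nikolskii and Bernstein–Walsh (see Borwein and Erdélyi, 1995):
$$\|P^{(j)}(0)\|\le(D/a)^j\|P\|_a\quad(j=1,2),\tag{4}$$
$$\|P\|_a^2\le\frac{(D+1)^2}{2a}\int_{-a}^a\|P(t)\|^2dt,\tag{5}$$
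$$\|P(z)\|\le\big(u+\sqrt{1+u^2}\big)^D\|P\|_a\le e^{Du}\|P\|_a\quad(z\in\mathbb C,\ u=|z|/a).\tag{6}$$
They extend to coefficients in a Hilbert space by pairing with a unit vector.

If $\Phi$ is analytic and bounded by $B$ on $|t|\le\rho$, Cauchy's estimates show that its Taylor polynomial $\Phi_D$ of degree $D$ satisfies
$$\|\Phi(t)-\Phi_D(t)\|\le2B(|t|/\rho)^{D+1}\quad\text{for }|t|\le\rho/2.\tag{7}$$

### A.3 Proof of Theorem 3.1

Let $I=\int_{-1}^1t^2\mathcal L(T;tf)\,dt$ and $a=\rho/2\le1$. Define the polynomial $Q(t)=t\,(\Phi_D(t),\Psi_D(t))$. By (2) and (7),
$$\int_{-a}^a\|Q\|^2\le2I+4B^24^{-D}.$$
The second component of $Q'(0)$ is $\Psi(0)$, and the first component of $Q''(0)$ is $2\Phi'(0)$. So (3), (4) and (5) give
$$\mathcal L(T^{\rm lin};f)\le CD^6a^{-5}\big(I+B^24^{-D}\big).$$
Here $a^{-1}=8\beta\sqrt{\log n}$. Take $D=\lceil C'\log(nV\beta)\rceil$ with a large absolute constant $C'$. The coefficient of $I$ is at most $C\beta^5\log^9(nV\beta)$, and the remaining term is at most $n^{-2}$. $\square$

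## B Bounds for ReLU Tasks

### B.1 The Single Head

Let $r_i=\|x_i-x\|$. We use that ${\rm cap}(r):=\mathbb P(r_1\le r)=\Theta(r^m)$ for $r\le2$.

**Lemma B.1.** *Let $h\le1$ and $n_h:=nh^m\ge1$. For $j\in\{1,2\}$ and $0\le q\le4$, the weights of $S_h$ satisfy*
$$\mathbb E\sum_ip_i^jr_i^q\le Ch^qn_h^{1-j}.$$

*Proof.* Note that $p_i\propto e^{-r_i^2/(2h^2)}$. Condition on $x$ and $x_1$, and set $u=r_1/h$ and $s=\max(1,u/2)$. The number of other covariates within distance $sh$ of $x$ is binomial with mean $\nu\ge cn_hs$. Except with probability $e^{-\nu/8}$, it is at least $\nu/2$, and then
$$p_1\le\frac2\nu e^{(s^2-u^2)/2}\le \frac{C}{n_h}e^{-3u^2/8}.$$
Since $n_hs\ge(n_h+s)/2$, we obtain $\mathbb E[p_1^j\mid r_1]\le Cn_h^{-j}e^{-cu}$. Summing over shells of width $h$ gives $n\,\mathbb E[r_1^qe^{-cr_1/h}]\le Cn_hh^q$, which completes the proof. $\square$

By Jensen's inequality, it follows that
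$$\mathcal R(S_h,L)\le C\Big(L^2h^2+\frac1{nh^m}\Big)\quad\text{if }h\le1\text{ and }nh^m\ge1.\tag{8}$$

*Proof of the upper bound in Theorem 3.2.* Write
$$f(x_i)-f(x)=\nabla f(x)^\top(x_i-x)+e_i.$$
Then $\|\nabla f(x)\|\le L$ and $|e_i|\le2Lr_i1\{|w^\top x|\le r_i\}$. Hence $\mathbb E_we_i^2\le CL^2r_i^3$, and Lemma B.1 gives $\mathbb E(\sum_ip_ie_i)^2\le CL^2h^3$.

The component of $x_i-x$ along $x$ is $-r_i^2/2$. Given $x$ and all the $r_i$, the orthogonal components are independent and centered, with norms at most $r_i$. Therefore
$$\mathbb E\Big\|\sum_ip_i(x_i-x)\Big\|^2\le\mathbb E\sum_i\big(p_ir_i^4+p_i^2r_i^2\big)\le C(h^4+h^2/n_h).$$
Including the noise, the loss is at most $C\big(L^2h^3+(1+L^2h^2)/n_h\big)$.

For $h=\Lambda^{-1/(d+2)}$, the condition $n\ge L^d$ means $Lh\le1$. Hence $1/n_h=L^2h^3\le1$, so Lemma B.1 applies and the loss is $O(L^2h^3)$. $\square$

### B.2 The Lower Bound

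*Proof of the lower bound in Theorem 3.2.* A uniform point of $[-L,L]^3$ is $t$ times a uniform point of its boundary, where $t$ is independent with density $\frac32t^2$ on $[-1,1]$. Write $f=tg$ accordingly. By linearity, $\mathcal L(T^{\rm lin};tg)\le\mathcal L(T^{\rm lin};g)$. Applying Theorem 3.1 to $g$ and averaging gives
$$\mathbb E_f\mathcal L(T^{\rm lin};f)\le C\beta^5\log^9(nV\beta)\,\mathbb E_f\mathcal L(T;f)+n^{-2}.\tag{9}$$

We now bound the left side from below. Let $(\phi_\alpha)$ be a real orthonormal basis of spherical harmonics. By the Funk–Hecke formula, $\langle f,\phi_\alpha\rangle$ is $\phi_\alpha(w)$ times a function of $(l_1,l_2,b)$. These coefficients are therefore orthogonal random variables. Denote their second moments by $\lambda_\alpha$.

In even degree $\ell\ge2$, the coefficient is $(l_1+l_2)c_\ell\phi_\alpha(w)$, where the ReLU multiplier satisfies $|c_\ell|=\Theta(\ell^{-(d+2)/2})$ (Bach, 2017, Appendix D.2). Set $K=2\Lambda^{1/(d+2)}$. There are $J\ge cK^m$ harmonics of even degree in $[2,K]$, and each has $\lambda_\alpha\ge cL^2K^{-(d+2)}$.

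Write $S\phi=\sum_iW_i\phi(x_i)$. This operator is bounded on $L^2$ because $W$ is bounded. Define its gains $G_\alpha=\mathbb E[\phi_\alpha(x)S\phi_\alpha]$. Orthogonality and Cauchy–Schwarz give
$$\mathbb E_f\mathcal L(T^{\rm lin};f)\ge\sum_\alpha\lambda_\alpha(1-G_\alpha)^2+\|W\|^2,\qquad\|W\|^2=\mathbb E\sum_iW_i^2.$$

Let $W_{i\alpha}=\mathbb E_x[W_i\phi_\alpha(x)]$, averaging only over the query. Then $G_\alpha=\sum_i\mathbb E[W_{i\alpha}\phi_\alpha(x_i)]$, so $G_\alpha^2\le n\sum_i\mathbb EW_{i\alpha}^2$. Bessel's inequality yields
$$\sum_\alpha G_\alpha^2\le n\|W\|^2.$$

If at least half of the $J$ harmonics have $G_\alpha\ge1/2$, then $\|W\|^2\ge J/(8n)$. Otherwise the bias term is at least $cJL^2K^{-(d+2)}$. Both quantities are $\Omega(L^2\Lambda^{-3/(d+2)})$. This is $\Omega(1/n)$, so it absorbs the last term of (9). $\square$

## C Lower Bounds on Adaptation

**Lemma C.1.** *There is a constant $C_0\ge1$ with the following property. Define $h\in(0,1]$ by*
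$$h^{-m}=\max\{1,\ C_0n\|W\|^2\}.$$
*Then some $g(x)=\cos(\xi^\top x+\vartheta)$ with $\|\xi\|\le1/h$ satisfies $\|\sum_iW_ig(x_i)-g(x)\|\ge1/4$.*

*Proof.* Draw $\vartheta$ uniformly from $[0,2\pi]$, and draw $h\xi$ from a fixed smooth density supported in the unit ball. Then $\mathbb E_g[g(x)g(x')]=\frac12\Gamma(x-x')$, where
$$\Gamma(z)=\mathbb E\cos(\xi^\top z),\qquad|\Gamma(z)|\le C(1+\|z\|/h)^{-d}.$$
Summing over shells gives $\mathbb E\,\Gamma(x_1-x)^2\le C_1h^m$. By Cauchy–Schwarz,
$$\mathbb E_g\mathbb E\Big[g(x)\Big(g(x)-\sum_iW_ig(x_i)\Big)\Big]\ge\frac12-\frac12\|W\|\sqrt{nC_1h^m}\ge\frac14$$
if $C_0\ge4C_1$. Since $|g|\le1$, the claim follows. $\square$

Fix this $h$ and $g$. Let $\Phi$ be the function of Lemma A.2 for the task $g$, with $\rho=\eta_n/4$. Then $\|\Phi'(0)\|\ge1/4$. We record a variance bound and a bias bound.

By (2) at $t=0$, we have $\|W\|^2\le\mathcal R_1(T,L)$ for every $L$. Thus
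$$h<1\ \Longrightarrow\ \mathcal R_1(T,L)\ge\frac1{C_0nh^m}.\tag{10}$$

For $|t|\le Lh$, the task $tg$ is among those defining $\mathcal R_1(T,L)$, so $\|\Phi(t)\|^2\le\mathcal R_1(T,L)$. Suppose that $0<a\le Lh$ and that $\|\Phi-\Phi_D\|\le a/(8D)$ on $[-a,a]$. Then (4) gives $\frac14\le\frac Da\sqrt{\mathcal R_1(T,L)}+\frac18$, that is,
$$\mathcal R_1(T,L)\ge\frac{a^2}{(8D)^2}.\tag{11}$$

### C.1 Proof of Theorem 4.1

Take $a=\min(Lh,n^{-\delta/4})$ and $D=\lceil8(A+3)/\delta\rceil$. For large $n$, we have $a/\rho\le n^{-\delta/8}\le1/2$. By (7), the Taylor error on $[-a,a]$ is at most
$$a\cdot\frac{2B}{\rho}\,n^{-A-3}\le\frac a{8D}.$$
So (11) holds. The assumption $\mathcal R_1(T,L)\le n^{-\delta}$ excludes $a=n^{-\delta/4}$ for large $n$. Hence $\mathcal R_1(T,L)\ge L^2h^2/(8D)^2$.

If $h<1$, the variance term follows from (10). If $h=1$, it equals $1/n\le L^2h^2$. This proves the first inequality. In both cases $nh^m\ge1$ for large $n$, so (8) proves the second. $\square$

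### C.2 Proof of the Lower Bound in Theorem 4.2

Let $\Pi=\sup_L\mathcal R(T,L)/\mathcal R^*(L)$. The minimax bound gives $\Pi\ge c$. Since $\kappa\le\sqrt n$ and $\gamma\le1/2$, we may assume $\Pi\le n$. Then $\mathcal R(T,L_2)\le n$, and (10) gives $h\ge1/(C_0n^2)$.

We first use the accuracy at $L_2$ to bound $\Phi$ by $n$ on a smaller disc. Set
$$D=\lceil\log_2B\rceil=O(\log(nV)),\qquad b=L_2h\rho/2\le\min(L_2h,\rho/2).$$
By (7), $\|\Phi-\Phi_D\|\le1$ on $|t|\le\rho/2$. Hence $\|\Phi_D\|_b\le\sqrt n+1$, and (6) gives
$$\|\Phi(t)\|\le e(\sqrt n+1)+1\le n\quad\text{for complex }|t|\le b/D.$$

Let $L_*=L_2\rho/(4D)$. If $L_*\le L_1$, then $\kappa=\tilde O(\log V)$, and $\Pi\ge c$ suffices.

Otherwise put $a=L_*h=b/(2D)$, which is at least $cn^{-5/2}$. Apply (7) on the disc of radius $b/D$. For some $D'=O(\log n)$, the Taylor error on $[-a,a]$ is at most $n2^{-D'}\le a/(8D')$. So (11) at $L_*$ and (10) at $L_1$ give
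$$\Pi\ge\tilde\Omega\big((h/h_{L_*})^2\big),\qquad\Pi\ge c\,(h_{L_1}/h)^m.$$
The second bound also holds when $h=1$, because $\Pi\ge c$. Eliminating $h$,
$$\Pi^{1/2+1/m}\ge\tilde\Omega(h_{L_1}/h_{L_*})=\tilde\Omega\big((L_*/L_1)^{2/(m+2)}\big).$$
Finally, $L_*/L_1=\tilde\Omega(\kappa/\log V)$ and $\gamma=4m/(m+2)^2$. $\square$

## D Constructions

All constructions use differences of local averages. Given $h_0\le1$ with $nh_0^m\ge1$, let $h_j=2^{-j}h_0$ for $0\le j\le J$, where $J$ is the last index with $nh_J^m\ge1$. Define
$$\chi_j(x')=\frac{1\{\|x'-x\|\le h_j\}}{{\rm cap}(h_j)},\qquad\chi_{-1}=0,\qquad\Delta_j=\frac1n\sum_{i=1}^n(\chi_j-\chi_{j-1})(x_i)\,y_i.$$
Each $\Delta_j$ is a head with uniform weights. Write $\Delta_j=\mu_j+e_j$ with $\mu_j=\mathbb E[\Delta_j\mid x]$. For $f\in\mathcal F_L$ and $L\le\sigma$,
$$|\mu_j|\le3Lh_j\ \ (j\ge1),\qquad\Big|\sum_{j=0}^J\mu_j-f(x)\Big|\le Lh_J\le2\sqrt{\mathcal R^*(L)},\qquad\mathbb Ee_j^2\le\frac{C\sigma^2}{nh_j^m}.\tag{12}$$

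### D.1 Unknown Lipschitzness

*Proof of the upper bound in Theorem 4.2.* Clip the labels to $[-\log n,\log n]$. The regression function remains $L$-Lipschitz and changes by at most $1/n$, so (12) holds up to this negligible error.

Let $\tau_j=C\log n/\sqrt{nh_j^m}$ with $C$ large. Given $x$, the ratio $e_j/\tau_j$ is a sum of independent centered terms bounded by $1$, with total variance at most $1$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
$$\mathbb E\,e^{|e_j|/\tau_j}\le6.\tag{13}$$

**Step 1: a polynomial threshold.** Let $N\le\kappa$ be an odd positive integer and $k=\lceil2\log_2n\rceil$. With ${\rm Ch}_N$ the Chebyshev polynomial, define
$$q(z)=\big({\rm Ch}_N(z/N)/z\big)^2,\qquad P(z)=z\,(1-q(z))^k.$$
The polynomial $P$ has degree at most $D:=2kN$. For $z=N\sin\vartheta$,
$$q(z)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2=1-\frac2{N^2}\sum_{s,l=1}^N\sin^2((s-l)\vartheta).$$
Using $|\sin s\vartheta|\le|s||\sin\vartheta|$, we get $0\le q\le\min(1,z^{-2})$ and $1-q\le z^2$ on $[-N,N]$. Consequently, on this interval,
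$$|P(z)|\le|z|,\qquad|P(z)-z|\le\sqrt k,\qquad|P(z)|\le n^{-4}\ \text{ if }|z|\le\tfrac12.\tag{14}$$
For the middle bound, note that $|P(z)-z|\le|z|\min(1,k/z^2)$. By (6), we also have $|P(z)|\le Ne^{2k|z|}$ for all $z$.

**Step 2: the estimator.** Set $\theta_j=\max(16k\tau_j,\ 6L_2h_j/N)$, so that $|\mu_j|\le N\theta_j/2$ for $j\ge1$. Define
$$\widehat T=\Delta_0+\sum_{j=1}^J\theta_jP(\Delta_j/\theta_j),\qquad E_j=\theta_jP(\Delta_j/\theta_j)-\mu_j.$$

Suppose first that $|e_j|\le\theta_j/4$. Use the last bound in (14) if $|\mu_j|\le\theta_j/4$, and the middle bound otherwise. This gives
$$|E_j|\le5\sqrt k\,\min(|\mu_j|,\theta_j)+\theta_jn^{-4}.$$

In all cases $|E_j|\le2N\theta_je^{4k|e_j|/\theta_j}$, because $|\Delta_j|>N\theta_j$ implies $|\Delta_j|\le2|e_j|$. So (13) gives
$$\mathbb E\big[E_j^21\{|e_j|>\theta_j/4\}\big]\le24N^2\theta_j^2e^{-\theta_j/(8\tau_j)}=\tilde O(n^{-3}).$$

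For every $j$, we have $\min(Lh_j,(nh_j^m)^{-1/2})\le\sqrt{\mathcal R^*(L)}$. Summing the $L^2$ errors over $O(\log n)$ scales yields
$$\mathcal R(\widehat T,L)=\tilde O\Big(\mathcal R^*(L)+\frac1{nh_0^m}+\min(L,L_*)^2h_0^2\Big),\qquad L_*=L_2/N.$$
After division by $\mathcal R^*(L)$, the last two terms are at most $(h_{L_1}/h_0)^m$ and $(h_0/h_{L_*})^2$. Choose $h_0\in[h_{L_*},h_{L_1}]$ to make them equal. The price is then $\tilde O((\kappa/N)^\gamma)$.

**Step 3: realization by heads.** Fix $j\ge1$ and write $z=\Delta_j/\theta_j=\frac1n\sum_i\zeta_i$. Each $\zeta_i$ depends only on $(x_i,y_i,x)$, and $|\zeta_i|\le n$. Let $\eta=D^{-2}n^{-4}$. For $0\le s\le D$, the head with weights $a_i=1+s\eta\zeta_i\ge1/2$ and values $c_s/a_i$ outputs $c_s/(1+s\eta z)$. By partial fractions,
$$\sum_{s=0}^D\frac{c_s}{1+s\eta z}=\frac{P(z)}{\prod_{s=1}^D(1+s\eta z)}=P(z)\big(1+O(n^{-3})\big)$$
when
$$c_s=\frac{P(-1/(s\eta))}{\prod_{1\le l\le D,\ l\ne s}(1-l/s)}\quad(s\ge1),\qquad c_0=-\sum_{s\ge1}c_s.$$
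By the first inequality in (6), $|c_s|\le N(3D/\eta)^D$ for $s\ge1$.

Multiply the values by $\theta_j$ and sum over $j$. This realizes $\widehat T$, up to $L^2$ error $\tilde O(n^{-3})$, by a layer of size at most $\exp(CN\log^2n)$.

Take $N$ to be the largest odd positive integer at most $\min\{\kappa,\log V/(C\log^2n)\}$. Then $\kappa/N=\tilde O(1+\kappa/\log V)$, as required. If no such integer exists, then $\log V=\tilde O(1)$. In that case the head $S_{h_0}$, with $h_0$ chosen as for $N=1$, has size $1$ and price $O(\kappa^\gamma)$ by (8). $\square$

*Proof of Proposition 4.4.* The soft threshold $P(z)=(z-1)_+-(-z-1)_+$ satisfies (14) on all of $\mathbb R$. Step 2 therefore applies with $L_1=n^{-1/2}$, $L_2=1$ and $N=\kappa$, and gives price $\tilde O(1)$. The heads compute the $\Delta_j$, and two ReLU units per scale compute $\widehat T$. $\square$

### D.2 Unknown Noise Level

*Proof of Theorem 4.3.* Use unclipped labels and $h_0=1$. Let $\nu_j=nL^2h_j^{m+2}$, which does not depend on $\sigma$. For $j\ge1$, take the head with
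$$a_i=1+y_i^2/\nu_j,\qquad v_i=(\chi_j-\chi_{j-1})(x_i)\,y_i/a_i.$$
Together with $\Delta_0$, these heads form a layer of size $O(n)$ that outputs
$$T=\Delta_0+\sum_{j\ge1}\psi_j\Delta_j,\qquad\psi_j=\frac1{1+\hat s/\nu_j},\qquad\hat s=\frac1n\sum_iy_i^2.$$

Let $G=\{\sigma^2/2\le\hat s\le6\sigma^2\}$. A noncentral chi-square variable stochastically dominates a central one, and $\hat s\le2\sigma^2+\frac2n\sum_i\epsilon_i^2$. Hence $\mathbb P(G^c)\le2e^{-cn}$. Since $|T|\le C\sum_i|y_i|$, Cauchy–Schwarz bounds the loss on $G^c$ by $O(\sigma^2/n)=O(\mathcal R^*(L))$.

Put $u_j=h_j/h_L$, so that $\nu_j/\sigma^2=u_j^{m+2}$ and $u_0\ge1$. On $G$,
$$\psi_j\le\min(1,2u_j^{m+2}),\qquad1-\psi_j\le\min(1,6u_j^{-m-2}).$$
Moreover,
$$|T-f(x)|\le|e_0|+\sum_{j\ge1}\big(\psi_j|e_j|+(1-\psi_j)|\mu_j|\big)+Lh_J.$$
By (12), the $L^2$ norm of the error on $G$ is at most
$$C\sqrt{\mathcal R^*(L)}\,\Big(1+\sum_j\min(1,u_j^{m+2})\,u_j^{-m/2}+\sum_j\min(1,u_j^{-m-2})\,u_j\Big).$$
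The $u_j$ form a geometric sequence, and the terms of both sums decay geometrically on either side of $u_j=1$. Both sums are therefore $O(1)$. $\square$
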